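# Global Convergence of Sparse Quasi-Newton Updates with Bounded Broyden Parameters: A Classification of the Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** The MCQN method follows an update from Broyden's family with a maximum-determinant matrix completion. We determine the chordal patterns for which some bounded choice of the Broyden parameter, made adaptively from past steps and gradients, gives convergence under all Wolfe line searches. They are exactly the block diagonal patterns. This holds for convex $C^2$ functions with bounded level sets, and also for uniformly convex functions with a Lipschitz gradient. On block diagonal patterns, Hoshino's parameter converges with explicit rates. On every other pattern, every bounded rule can fail when the curvature constant of the line search is close to one. For convex $C^2$ functions and large tridiagonal patterns, failure occurs with arbitrarily accurate strong Wolfe searches. We also show that any fixed parameter beyond BFGS can fail on a three-dimensional convex quadratic, for a suitable curvature constant. Functions that are both $C^2$ and uniformly convex are not classified.

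**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Broyden's family · Global convergence

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex and continuously differentiable. Write $g_k=\nabla f(x_k)$. A quasi-Newton method takes the step $s_k=x_{k+1}-x_k=-\alpha_kH_kg_k$, where $H_k$ is positive definite and $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k, \tag{1.2}$$

with $0<c_1<c_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$. With $y_k=g_{k+1}-g_k$, Broyden's family is

$$H_k^{+}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}+\phi_kv_kv_k^T,\qquad v_k=\sqrt{y_k^TH_ky_k}\left(\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k}\right). \tag{1.3}$$

The values $\phi_k=0$ and $\phi_k=1$ give DFP and BFGS, and the values between them form the convex family.

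The dense method $H_{k+1}=H_k^+$ is well understood. Powell [14] proved that BFGS converges for convex $C^2$ functions with bounded level sets. Byrd, Nocedal and Yuan [3] treated the convex family away from DFP, and Zhang and Tewarson [17] treated parameters beyond BFGS. Liu et al. [13] recently showed that DFP can fail on a uniformly convex function.

When the Hessian is sparse, one would like $B_k=H_k^{-1}$ to be sparse too. The updates of Toint [15] and Fletcher [9] impose sparsity together with the secant equation. Yamashita [16] gave up the secant equation and set

$$H_{k+1}=\operatorname{MD}(H_k^+), \tag{1.4}$$

where $\operatorname{MD}(A)$ is the positive definite matrix of largest determinant that agrees with $A$ on a chordal pattern $F$. This is the MCQN update. He proved local superlinear convergence for $\phi_k=0$.

Dai and Yamashita [6] extended that result to the convex family. They had earlier proved global convergence for uniformly convex functions of two variables [5]. In the experiments of [6], the values $\phi_k=4,5$ and several dynamic choices outperformed BFGS. That paper asks whether global convergence holds in higher dimensions and whether there are better dynamic choices of $\phi_k$.

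We take the two questions together and ask whether $\phi_k$ can be chosen so that MCQN inherits Powell's theorem. By a *rule* we mean any deterministic way of computing $\phi_k\ge0$ from $H_0$, $g_0,\dots,g_{k+1}$ and $\alpha_0,\dots,\alpha_k$, and hence from all past steps and matrices. A rule is *bounded* if $\phi_k\le\bar\phi$ for a constant $\bar\phi$. This covers all fixed parameters, all rules within the convex family, and the dynamic ways (I) and (II) of [6].

Our main result, Theorem 4.4, says that a bounded rule with this property exists if and only if $F$ is block diagonal. For such patterns, Hoshino's parameter [12] works. For the others, beginning with the $3\times3$ tridiagonal pattern, no bounded rule works for all Wolfe constants. Theorem 5.1 shows that on large tridiagonal or band patterns, tightening the Wolfe constants does not help.

Diagonal truncations of (1.3) were tested by Gilbert and Lemaréchal [10]. Di Fiore et al. [8] and Cipolla et al. [4] proved convergence results for methods that project $B_k$ onto a matrix algebra. Their projection preserves $\operatorname{tr}B_k$ and does not decrease $\det B_k$, as Powell's argument requires. The completion (1.4) moves the determinant the other way. Our counterexamples follow the usual plan of prescribing the iteration first and interpolating afterwards, as in [13]. To defeat all rules at once, we obtain the iteration from a controllability theorem.

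Section 2 collects preliminaries. Section 3 treats block diagonal patterns and parameters beyond BFGS. Sections 4 and 5 contain the nonconvergence theorems, and Section 6 discusses what remains undecided.

## 2 Properties of the Update and the Completion

A pattern $F$ is a symmetric set of index pairs that contains the diagonal. We identify it with its graph, which is assumed to be chordal. A matrix has pattern $F$ if it vanishes outside $F$. A function has pattern $F$ if $\partial_if$ is independent of the $j$th variable whenever $(i,j)\notin F$. We always assume that $B_0$ has pattern $F$.

The pattern is *block diagonal* if its graph is a disjoint union of cliques. Every other graph contains an induced path on three vertices.

For $A\succ0$, the matrix $\operatorname{MD}(A)$ is the unique positive definite matrix that agrees with $A$ on $F$ and whose inverse has pattern $F$ [11]. As observed in [6], for every symmetric $S$ with pattern $F$,

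$$\operatorname{tr}(S\operatorname{MD}(A))=\operatorname{tr}(SA),\qquad \det\operatorname{MD}(A)\ge\det A. \tag{2.1}$$

Put

$$\beta_k=\frac{s_k^TB_ks_k}{s_k^Ty_k},\qquad \gamma_k=\frac{y_k^TH_ky_k}{s_k^Ty_k},\qquad \mu_k=\beta_k\gamma_k\ge1 .$$

Then $v_k^TB_kv_k=\mu_k-1$. From (1.3) and (2.1),

$$\operatorname{tr}(B_kH_{k+1})=n-1+\beta_k+\phi_k(\mu_k-1),\qquad \frac{\det H_k^+}{\det H_k}=\frac{1+\phi_k(\mu_k-1)}{\gamma_k}. \tag{2.2}$$

Hoshino's parameter is $\phi_k=1/(1+\gamma_k)$. For this choice,

$$(H_k^+)^{-1}=B_k+\frac{2y_ky_k^T}{s_k^Ty_k}-\frac{(B_ks_k+y_k)(B_ks_k+y_k)^T}{(1+\beta_k)\,s_k^Ty_k}. \tag{2.3}$$

Three further facts follow from (1.3) and the uniqueness of the completion.

**(P1)** For given $\phi_k$, the update commutes with diagonal changes of variables and with a change of unit for $f$. It is unaffected when $s_k$ and $y_k$ are multiplied by the same nonzero number.

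**(P2)** An example on an induced subgraph of $F$ gives an example on $F$. For each remaining variable, add half its square to $f$, start it at zero, and extend $H_0$ by the identity. These variables never move and remain decoupled.

**(P3)** Take $N$ disjoint copies of a problem, with equal starting data. The copies remain equal, and each follows the damped recursion

$$H_{k+1}=\operatorname{MD}\big(H_k+N^{-1}(H_k^+-H_k)\big). \tag{2.4}$$

The reason is that $s_k^Ty_k$ and $y_k^TH_ky_k$ are both multiplied by $N$.

## 3 Global and Superlinear Convergence for Block Diagonal Patterns

**Assumption 3.1** The function $f$ is convex, its gradient is locally Lipschitz, and the level set $\{x:f(x)\le f(x_0)\}$ has finite diameter $R$.

Let $f_*$ be the minimum value of $f$, and let $L$ be a Lipschitz constant for $\nabla f$ on a neighborhood of the level set. Then $\|y_k\|^2\le Ls_k^Ty_k$. For $f\in C^2$ this follows by averaging the Hessian along the step, and the general case follows by mollification. We disregard finite termination.

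Fix $0\le\theta<1$ and $C\ge1$, and consider parameters satisfying

$$\phi_k\ge\frac1{1+\gamma_k},\qquad \phi_k(\mu_k-1)\le\theta+C\beta_k. \tag{3.1}$$

Hoshino's parameter satisfies (3.1). So does $\phi_k=\min\{\bar\phi,(\theta+C\beta_k)/(\mu_k-1)\}$ for any $\bar\phi\ge1$.

**Theorem 3.2** *Let $F$ be block diagonal, and let Assumption 3.1, (1.2) and (3.1) hold. The function need not have pattern $F$. Put*

$$\bar c=\frac{c_1(1-c_2)(1-\theta)^2}{288(1+C)^2}.$$

*There is $k_0$, depending only on $n,L,\theta$ and $H_0$, such that*

$$f(x_k)-f_*\le\frac{nLR^2}{\bar c\,k}\qquad(k\ge k_0).$$

*If $f$ is uniformly convex with modulus $m$, then also $f(x_k)-f_*\le e^{-2\bar cmk/(nL)}(f(x_0)-f_*)$ for $k\ge k_0$.*

*Proof* Define $\omega_k=(g_k^Ts_k)^2/(\|g_k\|^2s_k^Ty_k)$. By (1.2), $s_k^Ty_k\ge(1-c_2)|g_k^Ts_k|$, and therefore

$$f(x_k)-f(x_{k+1})\ge c_1(1-c_2)\,\omega_k\|g_k\|^2. \tag{3.2}$$

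Since $B_ks_k=-\alpha_kg_k$, we also have $\|B_ks_k\|^2/s_k^Ty_k=\beta_k^2/\omega_k$.

On a block diagonal pattern, the completion keeps the diagonal blocks. Each block $J$ of a matrix $A\succ0$ satisfies $(A_{JJ})^{-1}\preceq(A^{-1})_{JJ}$. Hence $\operatorname{tr}B_{k+1}\le\operatorname{tr}(H_k^+)^{-1}$. The right side is nonincreasing in $\phi_k$, so we may bound it by (2.3). Using $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we get

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+3L-\frac{\beta_k^2}{2\omega_k(1+\beta_k)} .$$

For $k\ge\operatorname{tr}B_0/L$, it follows that

$$\operatorname{tr}B_k\le4Lk,\qquad \sum_{j<k}\frac{\beta_j^2}{\omega_j(1+\beta_j)}\le8Lk. \tag{3.3}$$

Next we bound the growth of $\det H_k$, including the part due to the completion. Put $b=1+C$. The arithmetic–geometric mean inequality, (2.2) and (3.1) give

$$\ln\frac{\det H_{j+1}}{\det H_j}\le n\ln\Big(1+\frac{b\beta_j-(1-\theta)}n\Big)\le-(1-\theta)+\frac{3b\sqrt n\,\beta_j}{\sqrt{1+\beta_j}}. \tag{3.4}$$

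For the last inequality, use $\ln(1+t)\le t$ if $\beta_j\le1$. If $\beta_j>1$, bound the middle expression by $\sqrt{nb\beta_j}$.

By (3.3), $\det B_k\le(4Lk/n)^n$. Thus $\ln(\det H_k/\det H_0)\ge-(1-\theta)k/2$ for all $k$ beyond some $k_0$. Summing (3.4) and applying the Cauchy–Schwarz inequality with (3.3), we obtain

$$\frac{(1-\theta)k}2\le3b\sqrt n\,\Big(8Lk\sum_{j<k}\omega_j\Big)^{1/2}.$$

Consequently $c_1(1-c_2)\sum_{j<k}\omega_j\ge\bar ck/(nL)$.

Convexity gives $\|g_j\|\ge(f(x_j)-f_*)/R$. By (3.2), step $j$ therefore increases $1/(f-f_*)$ by at least $c_1(1-c_2)\omega_j/R^2$. This proves the first bound. The second follows from (3.2) and $\|g_j\|^2\ge2m(f(x_j)-f_*)$. □

For the final rate we use the function $\psi(A)=\operatorname{tr}A-\ln\det A$ of [2], in the manner of [6].

**Theorem 3.3** *In addition to the hypotheses of Theorem 3.2, let $f$ be uniformly convex with pattern $F$, and let its Hessian be Lipschitz near the minimizer $x_*$. Suppose that $c_1<1/2$, that $\alpha_k=1$ is used whenever it satisfies (1.2), and that*

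$$\sum_k\max\{\phi_k-1,0\}(\mu_k-1)<\infty .$$

*Then $x_k\to x_*$ superlinearly. In particular, this applies to Hoshino's parameter.*

*Proof* Let $G=\nabla^2f(x_*)$, and put $\tilde H_k=G^{1/2}H_kG^{1/2}$, $\tilde s=G^{1/2}s_k$, $\tilde y=G^{-1/2}y_k$ and $\tilde v=G^{1/2}v_k$. By Theorem 3.2, $\|\tilde y-\tilde s\|\le\epsilon_k\|\tilde s\|$ with $\sum\epsilon_k<\infty$.

The vector $h=\tilde H_k\tilde y/(\tilde y^T\tilde H_k\tilde y)^{1/2}$ satisfies $\|h\|^2\le\operatorname{tr}\tilde H_k$, and $\tilde v=-(I-\tilde s\tilde y^T/\tilde s^T\tilde y)h$. The matrix in parentheses is within $O(\epsilon_k)$ of the orthogonal projector onto $\tilde y^\perp$. Hence

$$\|\tilde v\|^2=\|h\|^2-\gamma_k+O(\epsilon_k\operatorname{tr}\tilde H_k).$$

Since $\psi(A)\ge\max\{1,\frac12\operatorname{tr}A\}$, relations (2.1) and (2.2) yield

$$\psi(\tilde H_{k+1})\le(1+O(\epsilon_k))\psi(\tilde H_k)+(\phi_k-1)\|\tilde v\|^2-(\gamma_k-1-\ln\gamma_k)-\ln[1+\phi_k(\mu_k-1)]. \tag{3.5}$$

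Moreover, $\|\tilde v\|^2\le(\mu_k-1)\operatorname{tr}\tilde H_k$. The second term on the right is thus at most a summable multiple of $\psi(\tilde H_k)$.

It follows that $\psi(\tilde H_k)$ is bounded and that the last two terms are summable. So $H_k$ and $B_k$ are bounded and $\gamma_k\to1$. By (3.1), also $\mu_k\to1$. Therefore

$$\frac{(y_k-B_ks_k)^TH_k(y_k-B_ks_k)}{s_k^Ty_k}=\gamma_k-2+\beta_k\to0,$$

which gives $\|(B_k-G)s_k\|/\|s_k\|\to0$. By the theorem of Dennis and Moré [7], this limit implies that unit steps are eventually accepted and that the convergence is superlinear. □

Inequality (3.5) does not use the block structure. On a strictly convex quadratic with any chordal pattern we have $\epsilon_k=0$. Parameters in $[0,1]$ then keep $H_k$ and $B_k$ bounded, and the method converges. We now show that the upper end of this interval cannot be raised.

**Theorem 3.4** *Let $0<c_1\le1/2$, $c_1<c_2<1$ and*

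$$\underline\phi>\frac{(2-c_2)(4-3c_2)}{c_2^2}. \tag{3.6}$$

*Take $f(x)=\frac12\|x\|^2$ on $\mathbb R^3$ with the diagonal pattern. There are $x_0$, $H_0$ and a formula for $\alpha_k$ with the following property. For every sequence $\phi_k\ge\underline\phi$, all steps satisfy the strong Wolfe conditions, $1<\mu_k<2$, and $x_k$ converges to a nonzero point.*

*Proof* By (3.6), there is $r\in(0,1)$ such that

$$\frac{2r^2}{1+r^2}<c_2,\qquad \frac{r^2(1+\underline\phi r^2)}2>1. \tag{3.7}$$

Put $K=(1+r)/(1-r)$. At iteration $k$, write $x_k=(z_1,z_2,z_3)$, $H_k=\operatorname{diag}(h_1,h_2,h_3)$ and $u=s_k/\|s_k\|$. A superscript $+$ marks the next iteration. Since $y_k=s_k$, we have $\gamma=\sum h_iu_i^2$ and

$$h_i^+=u_i^2+h_i(1-h_iu_i^2/\gamma)+\phi_ku_i^2(\gamma-h_i)^2/\gamma. \tag{3.8}$$

Define

$$K_k=\frac{h_2}{h_1},\qquad U_k=\frac{u_1^2}{u_2^2}=\frac{h_1^2z_1^2}{h_2^2z_2^2},\qquad \varepsilon_k=\frac{h_3}{h_1z_1^2}.$$

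Start from $x_0=(1,K^{-3/2},1)$ and $H_0=\operatorname{diag}(1/\varepsilon_0,K/\varepsilon_0,1)$ with $\varepsilon_0$ small, so that $K_0=U_0=K$. Determine $\alpha_k\in(1/h_2,1/h_1)$ from

$$\frac{1-\alpha_kh_1}{\alpha_kh_2-1}=\frac{\sqrt{KU_k}}{K_k}. \tag{3.9}$$

We show by induction that $K_k$ and $U_k$ equal $K+O(\varepsilon_0)$, and that

$$|z_1|\le1,\qquad \tfrac12\le z_3\le1,\qquad h_3\ge1,\qquad \varepsilon_k\le\rho^k\varepsilon_0$$

for a constant $\rho<1$. These statements imply $1/h_1\le h_3/h_1\le\varepsilon_k$ and $u_3^2\le\varepsilon_kh_3/h_1$. Hence (3.8) gives, uniformly in $\phi_k$,

$$h_1^+=u_2^2c\,(1+O(\varepsilon_k)),\quad h_2^+=u_1^2c\,(1+O(\varepsilon_k)),\quad c=\frac{h_1h_2+\phi_ku_1^2u_2^2(h_2-h_1)^2}{\gamma}.$$

Thus $K_{k+1}=U_k+O(\varepsilon_k)$. By (3.9), $U_{k+1}=KU_k^2/K_{k+1}^2=K+O(\varepsilon_k)$, so the errors do not accumulate. Substituting these values, we find

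$$\frac{h_1^+}{h_1}=\frac{1+\phi_kr^2}2(1+O(\varepsilon_0)),\qquad \frac{z_1^+}{z_1}=r+O(\varepsilon_0),\qquad \frac{z_2^+}{z_2}=-r+O(\varepsilon_0).$$

Equation (3.8) also gives $1\le h_3^+/h_3\le1+O(\phi_k\varepsilon_k)$. By (3.7), $\varepsilon_{k+1}/\varepsilon_k\le\rho<1$ uniformly for $\phi_k\ge\underline\phi$. Finally, $z_3^+=(1-\alpha_kh_3)z_3$ with $0<\alpha_kh_3\le\varepsilon_k$. This closes the induction and shows that the limit has $z_3\ge1/2$.

The weights $h_iz_i^2$ are proportional to $(K^2,1,0)+O(\varepsilon_0)$. Therefore

$$\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=\frac{2r^2}{1+r^2}+O(\varepsilon_0)\in(0,c_2),\qquad \mu_k=1+r^2+O(\varepsilon_0).$$

The decrease condition follows from $f(x_{k+1})-f(x_k)=\frac12(g_k+g_{k+1})^Ts_k$. □

By (P1), the example can be rescaled to a quadratic with $H_0=I$. For the customary value $c_2=0.9$, the bound in (3.6) is $143/81$. It is below every fixed parameter beyond BFGS tested in [6].

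The bound tends to one as $c_2\to1$. Since $\mu_k<2$ in the example, the choice $\phi_k(\mu_k-1)=\theta$ can fail for every $\theta>1$. Thus the bound on $\theta$ in Theorem 3.2 cannot be replaced by a larger constant.

## 4 Nonconvergence for All Other Patterns

Consider three variables $(\xi,z_1,z_2)$, indexed by $0,1,2$, with the path $z_1-\xi-z_2$ as pattern. We shall vary the curvature in $z_1$ and $z_2$ cyclically, so that each cycle multiplies the $\xi\xi$ entry of $B_k$, relative to the other diagonal entries, by about four. The variable $\xi$ then stops short of its optimal value.

For $\zeta=(A_0,A_1,A_2,p_1,p_2)$, write

$$\mathbf B(\zeta)=\begin{pmatrix}A_0&p_1&p_2\\p_1&A_1&0\\p_2&0&A_2\end{pmatrix},\qquad \Gamma_l\zeta=(l^2A_0,A_1,A_2,lp_1,lp_2).$$

Let $\Sigma(\zeta)$ be the lower $2\times2$ block of $\mathbf B(\zeta)^{-1}$. It is invariant under $\Gamma_l$, which only changes the unit of $\xi$.

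On this pattern the completion is given by

$$\operatorname{MD}(H)^{-1}=(H_{\{0,1\}})^{-1}+(H_{\{0,2\}})^{-1}-(H_{\{0\}})^{-1},$$

where the inverted principal blocks are padded with zeros. Let $E$ be symmetric with zero first row and column. Taking Schur complements gives

$$\operatorname{MD}\big((\mathbf B(\zeta)+\delta E)^{-1}\big)^{-1}=\mathbf B\big(\zeta+\delta Y_E(\zeta)+O(\delta^2)\big), \tag{4.1}$$

with the vector field

$$Y_E=E_{11}\partial_{A_1}+E_{22}\partial_{A_2}-E_{12}\Big(\frac{p_2}{A_2}\partial_{p_1}+\frac{p_1}{A_1}\partial_{p_2}+\frac{2p_1p_2}{A_1A_2}\partial_{A_0}\Big).$$

Put $\bar e=(0,1,1)^T$, $E^1=\operatorname{diag}(0,1,-1)$ and $E^2=\bar e\bar e^T$. We add a sixth coordinate $\varrho$, fixed by $\Gamma_l$, which will record the ratio of two gradient components. Define

$$V=Y_{E^1}+a\,\partial_\varrho,\qquad W=Y_{E^2},\qquad a=\bar e^T\mathbf B(\zeta)^{-1}\bar e .$$

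A family of vector fields is *bracket generating* if its members and their iterated Lie brackets span the tangent space at each point.

**Lemma 4.1** *For every $\epsilon>0$, there are a point $\zeta_*$ and a connected open set $\Omega\subset\mathbb R^5$ containing $\Gamma_l\zeta_*$ for all $l>0$, such that $\mathbf B\succ0$ and $\|\Sigma-I\|<\epsilon$ on $\Omega$, and $V,W$ are bracket generating on $\Omega\times\mathbb R$.*

*Proof* We have

$$a=\frac1{A_1}+\frac1{A_2}+\frac{(p_1/A_1+p_2/A_2)^2}{A_0-p_1^2/A_1-p_2^2/A_2}. \tag{4.2}$$

First omit the last term, and replace $\varrho$ by the coordinate $\varrho'=\varrho-\ln(A_1/A_2)$. Then

$$V=\partial_{A_1}-\partial_{A_2},\qquad W=\partial_{A_1}+\partial_{A_2}-Z_1/A_1-Z_2/A_2,$$

where

$$Z_i=R_i+\frac{2p_1p_2}{A_1+A_2}\partial_{A_0},\qquad R_1=p_1\partial_{p_2}+\partial_{\varrho'},\qquad R_2=p_2\partial_{p_1}-\partial_{\varrho'}.$$

Work in the region $p_1p_2\ne0$. Let $\mathcal M$ consist of the combinations, with smooth coefficients, of $V$, $W$ and their iterated brackets. It is closed under brackets. Since $[V,Z_i]=0$,

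$$[V,W]=Z_1/A_1^2-Z_2/A_2^2,\qquad [V,[V,W]]=-2Z_1/A_1^3-2Z_2/A_2^3.$$

So $\mathcal M$ contains $Z_1$ and $Z_2$, and hence $\partial_{A_1}$ and $\partial_{A_2}$. The bracket $[\partial_{A_1},Z_1]$ is a nonzero multiple of $\partial_{A_0}$. Thus $\mathcal M$ also contains $\partial_{A_0}$, $R_1$, $R_2$ and $[R_1,R_2]=p_1\partial_{p_1}-p_2\partial_{p_2}$. In the coordinates $(p_1,p_2,\varrho')$, the last three fields have determinant $-(p_1^2+p_2^2)\ne0$.

Consequently, six fields among $V$, $W$ and their iterated brackets are independent at $\zeta_*=(A_0,1,1,1,1)$. Their coefficients do not depend on $A_0$. The omitted term in (4.2) and each of its derivatives tend to zero as $A_0\to\infty$. The same six fields therefore remain independent for the true $V$ when $A_0$ is large. Also $\Sigma(\zeta_*)\to I$.

Both $V$ and $W$ are invariant under $\Gamma_l$ and do not depend on $\varrho$. We take for $\Omega$ the component containing $\zeta_*$ of the open set where all the required conditions hold. □

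The theorem of Chow and Rashevskii [1, Chap. 5] states that for a bracket generating family on a connected open set, any two points are joined within the set by finitely many arcs of integral curves, followed forwards or backwards. We need a discrete consequence. Write $\Gamma=\Gamma_2$.

**Lemma 4.2** *Let $Y_1,\dots,Y_l$ be bracket generating on a connected open set $\Omega$ containing $\zeta_*$ and $\Gamma\zeta_*$, and let $\epsilon>0$. There are a compact neighborhood $\mathcal K$ of $\zeta_*$, a compact set $\mathcal K'\subset\Omega$, an integer $T$, a number $\eta>0$ and finitely many smooth controls $u:[0,T]\to[-\epsilon,\epsilon]^l$ such that:*

*(i) each control vanishes near $0$ and $T$, and its components have disjoint supports;*

*(ii) for each $\zeta_0\in\mathcal K$, one of the controls has the following property, for $\delta=1/N$ and all integers $N$ above a common threshold. If*

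$$\Big\|\zeta_{k+1}-\zeta_k-\delta\sum_iu_i(k\delta)Y_i(\zeta_k)\Big\|\le\eta\delta \tag{4.3}$$

*holds as long as the sequence is in $\mathcal K'$, then $\zeta_k\in\mathcal K'$ for $k\le NT$, and $\zeta_{NT}\in\Gamma\mathcal K$.*

*Proof* Let $\mathcal K\subset\Omega$ be a closed ball about $\zeta_*$. Each of its points can be steered to $\Gamma\zeta_*$. Reparametrizing the arcs makes the control smooth and small, and gives (i). By continuity, the same control steers a closed neighborhood of that point into the interior of $\Gamma\mathcal K$, without leaving $\Omega$.

Take a finite subcover, and extend the controls by zero to a common interval $[0,T]$. The resulting trajectories fill a compact subset of $\Omega$. Let $\mathcal K'$ be a compact neighborhood of it in $\Omega$. By the discrete Gronwall inequality, a sequence satisfying (4.3) stays within $O(\eta+\delta)$ of its trajectory. This proves (ii). □

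We use the lemma in *cycles* of $NT$ iterations. In cycle $j=0,1,\dots$, the unit of $\xi$ contains the factor

$$\ell=2^{-j}\delta^2. \tag{4.4}$$

Halving $\ell$ at the end of a cycle applies $\Gamma^{-1}$ to the state. The state returns to $\mathcal K$, and the next control is selected.

**Theorem 4.3** *Suppose that $F$ is not block diagonal, and let $\bar\phi\ge0$ and $0<\epsilon<1$. There is $\bar\alpha>0$ such that, for every $\alpha\in(0,\bar\alpha]$ and every rule bounded by $\bar\phi$, MCQN with $\alpha_k\equiv\alpha$ and suitable starting data converges to a nonstationary point of a function $f$ with pattern $F$. Every step satisfies the strong Wolfe conditions for $c_1\le1/2$ and $c_2\ge1-\alpha/2$. The function can be taken in either of the following classes:*

*(a) uniformly convex with modulus $1-\epsilon$, with a $(1+\epsilon)$-Lipschitz gradient;*

*(b) convex and $C^2$, with bounded level sets.*

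*Proof* By (P2), it suffices to treat the path. We construct

$$f=\tfrac12\xi^2+f_1(z_1)+f_2(z_2).$$

Apply Lemma 4.1 with $\epsilon/8$, and then Lemma 4.2 to $V,W$ and the point $(\zeta_*,0)$. Take $\delta=1/N$ small and $\bar\alpha=\delta^2$. The constants in $O(\cdot)$ are independent of $k$, $\delta$, $\alpha$ and the particular rule. Put $\nu=1$ in case (a) and $\nu=1/2$ in case (b).

*Step 1: the iteration.* Write $g_k=(\xi_k,g_{1,k},g_{2,k})$ and $\lambda_k=g_{2,k}$. With $D=\operatorname{diag}(\ell,1,1)$, define the state by

$$\mathbf B(\zeta_k)=\lambda_k^{\nu-1}DB_kD,\qquad \varrho_k=\alpha^{-1}\ln(g_{2,k}/g_{1,k}).$$

Start from $g_0=(1,1,1)$ and $\zeta_0=\zeta_*$. Let $(u_1,u_2)$ be the current value of the control, and put $E=u_1E^1+u_2E^2$ and $d=\mathbf B(\zeta_k)^{-1}\bar e$. We prescribe

$$g_{i,k+1}=g_{i,k}\big[1-\alpha(1+\delta(Ed)_i)\big],\qquad i=1,2. \tag{4.5}$$

Suppose that so far the state has stayed in $\mathcal K'$ and $|\xi_k-1|\le1/2$. Within a cycle, $\lambda_k$ keeps at least the fraction $(1-2\alpha)^{NT}\ge1/2$ of its value. Thus $\ell/\lambda_k\le2\delta^2$ and $Dg_k/\lambda_k=\bar e+O(\delta^2)$. It follows that

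$$-\frac{D^{-1}s_k}{\alpha\lambda_k^\nu}=d+O(\delta^2),\qquad -\frac{Dy_k}{\alpha\lambda_k}=\bar e+\delta Ed+O(\delta^2). \tag{4.6}$$

By (P1), we may compute the update from $\mathbf B=\mathbf B(\zeta_k)$ and these two vectors. Since $\mathbf Bd=\bar e$, the vector $v_k$ is $O(\delta)$ in these units. The parameter $\phi_k$ therefore contributes only $O(\delta^2)$.

Put $w=Ed$. Expanding the BFGS formula shows that the inverse of the updated matrix is

$$\mathbf B+\delta\Big(\frac{\bar ew^T+w\bar e^T}a-\frac{w^Td}{a^2}\,\bar e\bar e^T\Big)+O(\delta^2)=\mathbf B+\delta E+O(\delta^2).$$

The equality holds because $E=\bar ec^T+c\bar e^T$ for $c=\frac12(0,u_2+u_1,u_2-u_1)^T$. By (4.5),

$$\varrho_{k+1}-\varrho_k=\delta(w_1-w_2)+O(\delta^2)=\delta u_1a+O(\delta^2).$$

Since $\lambda_{k+1}/\lambda_k=1+O(\delta^2)$, formula (4.1) shows that the state changes by $\delta(u_1V+u_2W)+O(\delta^2)$. Hence (4.3) holds for small $\delta$.

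By (4.6), each step changes $\xi$ by $O(\alpha\ell)$. By (4.4), the total change over all cycles is $O(\delta^3)$. The induction therefore continues indefinitely, and $\xi_k$ converges to a number at least $1/2$.

*Step 2: the function.* By (4.5) and (4.6), the numbers $g_{i,k}$ decrease geometrically to zero, and the coordinates $z_{i,k}$ decrease to finite limits. Translate these limits to zero, which does not affect the rule. By (4.6) and the bound on $\Sigma-I$,

$$\frac{g_{i,k}-g_{i,k+1}}{z_{i,k}-z_{i,k+1}}\in[1-\epsilon/2,\,1+\epsilon/2]\,\lambda_k^{1-\nu}.$$

On $[z_{i,k+1},z_{i,k}]$, choose a smooth $f_i''$ with this mean value and with values in $[1-\epsilon,1+\epsilon]\lambda_k^{1-\nu}$. Make it equal to $\lambda_k^{1-\nu}$ near each $z_{i,k}$, and to one beyond $z_{i,0}$. For $z\le0$, take $f_i=z^2/2$ in case (a) and $f_i=|z|^3$ in case (b). Integrating from zero gives $f_i'(z_{i,k})=g_{i,k}$.

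In case (a), the difference quotients of $f_i'$ lie in $[1-\epsilon,1+\epsilon]$. In case (b), $f_i''(z)\to0$ as $z\to0$, so $f_i\in C^2$. In both cases the limit of $x_k$ is not stationary, because its $\xi$ component is nonzero.

*Step 3: the line search.* By (4.6), $g_{k+1}^Ts_k=[1-\alpha(1+O(\delta))]\,g_k^Ts_k$. By convexity, $f(x_{k+1})-f(x_k)\le g_{k+1}^Ts_k$. Both Wolfe conditions follow. □

Combining Theorem 4.3 with Theorem 3.2 gives the classification.

**Theorem 4.4** *Let $F$ be a chordal pattern. Let $\mathcal C$ be either the class of convex $C^2$ functions with bounded level sets or the class of uniformly convex functions with a Lipschitz gradient. The following are equivalent.*

*(i) The pattern $F$ is block diagonal.*

*(ii) There is a bounded rule for which MCQN gives $f(x_k)\to\min f$ for every $f\in\mathcal C$ with pattern $F$, all starting data, all constants $0<c_1<c_2<1$ and all steps satisfying (1.2).*

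*When they hold, Hoshino's parameter is such a rule.*

The construction also has a consequence for smooth uniformly convex functions. In case (a), fix any $k_1$ and continue $f_i$ below $z_{i,k_1}$ with $f_i''=1$. The new function is $C^\infty$, and its Hessian is within $\epsilon$ of the identity. The data $g_0$ and $H_0$ are unchanged, and $\|g_k\|\ge1/2$ for all $k\le k_1$. Thus, on a pattern that is not block diagonal, no bounded rule has an iteration bound depending only on $n$, $g_0$, $H_0$, the Hessian bounds, the Wolfe constants and the accuracy.

## 5 Nonconvergence with Accurate Line Searches

The steps in Theorem 4.3 are short. For convex $C^2$ functions, this feature can be removed at the price of a larger dimension. We let $z_1$ and $z_2$ change sign at each step, and add slowly decreasing variables that make the line search almost exact. Two of the slow variables also drive the changes of curvature.

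**Theorem 5.1** *Let $0<c_1<1/2$, $c_1<c_2<1$ and $\bar\phi\ge0$. There is $n_0$ with the following property. Suppose that $F$ contains an induced path with $n_0$ vertices, as every band pattern of fixed positive bandwidth and sufficiently large order does. Then, for every rule bounded by $\bar\phi$, there are a convex $C^2$ function with pattern $F$ and bounded level sets, and an MCQN sequence with strong Wolfe steps that converges to a nonstationary point of it.*

*Proof* *Step 1: constants.* Fix a smooth even function $\chi$, supported in $1/2\le|z|\le2$, with $\chi'=1$ on $[3/4,5/4]$. Let $\epsilon>0$ be small, depending only on $\chi$, $c_1$ and $c_2$.

Choose three pairwise nonparallel vectors $e=(0,e_1,e_2)^T$ within $\epsilon$ of $\bar e$. The three fields $Y_{ee^T}$ span all the fields $Y_E$. By Lemma 4.1, with $\varrho$ ignored, they are bracket generating on $\Omega$. Apply Lemma 4.2 to them.

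Because the supports are disjoint, each controlled field can be written as $u(t)Y_{e(t)e(t)^T}$. Here $u$ and $e$ are smooth, $|u|\le\epsilon$ and $\|e-\bar e\|\le\epsilon$. Near the ends of a cycle, $u=0$ and $e=\bar e$.

Put $\nu=1/(3T)$. Take an integer $M\ge2(1+\bar\phi)/\nu$ so large that $\|\zeta\|/(4M)\le\eta/2$ on $\mathcal K'$. Set

$$q=2+\frac1{4M\nu}\in(2,3),\qquad \kappa=\sqrt{2/M},\qquad \lambda(t)=\exp(-\nu t).$$

The number $\delta=1/N$ is chosen last, and we write $t_k=k\delta$ and $\lambda_k=\lambda(t_k)$. Constants in $O(\cdot)$ may depend on the earlier choices, but not on $k$, $\delta$ or the particular rule.

*Step 2: coordinates.* Add variables $\tau_1,\dots,\tau_M$. The pattern is the path $\tau_1-z_1-\xi-z_2-\tau_2$, together with $M-2$ isolated vertices. A union of $N$ copies is an induced subgraph of a path with $n_0=2N(M+3)$ vertices. By (P2) and (P3), we may work with one copy and the recursion (2.4).

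Regard $H_k$ as a covariance matrix. Its inverse has this pattern, so there are numbers $b_j$ such that the quantities $\tau_j-b_jz_j$ are uncorrelated with each other and with $(\xi,z_1,z_2)$. The term $b_jz_j$ is absent for $j>2$. Denote their variances by $D_j$. Completing a matrix amounts to completing its $(\xi,z_1,z_2)$ block and reading off the regression coefficients $b_j$ and residual variances $D_j$.

At iteration $k$ we use the *local coordinates* $\xi$, $z_i$ and $\tau_j-b_{j,k}z_j$, measured in the respective units

$$\ell\lambda_k,\qquad \lambda_k,\qquad w_{j,k}=\lambda_k^{q/2}D_{j,k}^{1/2}.$$

Function values are measured in the unit $\lambda_k^q$. Then $H_k=\operatorname{diag}(\mathbf B(\zeta_k)^{-1},I)$, which defines $\zeta_k$. Start from $\zeta_0=\zeta_*$ and $\xi_0=1$, with $b_j=0$ and $D_j=1$ at the indices $-1$ and $0$.

*Step 3: the iteration.* In the original coordinates, prescribe the gradient at $x_k$ by

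$$\partial_\xi f=\xi_k,\qquad \partial_{\tau_j}f=\kappa\lambda_k^{q/2}D_{j,k-1}^{-1/2},\qquad \partial_{z_i}f=(-1)^k\lambda_k^{q-1}e_i(t_k)-b_{i,k-1}\partial_{\tau_i}f. \tag{5.1}$$

Write $e=e(t_k)$, $u=u(t_k)$, $d=\mathbf B(\zeta_k)^{-1}e$ and $a=e^Td$. Take $\alpha_k=2(1-ua)$. For $\zeta_k\in\Omega$, both $a$ and $\alpha_k$ are within an absolute multiple of $\epsilon$ of $2$.

Assume inductively that $\zeta_k\in\mathcal K'$ and $|\xi_k-1|\le1/2$. Assume also that the last relative change of $D_j$ is $O(\delta)$, and that the last change of $b_i$ is $O(\delta w_i/\lambda)$. The choice of $\nu$ gives $\ell\lambda_k^{1-q}\le2\delta^2$. Hence, in local coordinates,

$$g_k=\big((-1)^ke,\ \kappa\mathbf 1\big)+O(\delta),\qquad g_{k+1}=\big(-(-1)^ke,\ \kappa\mathbf 1\big)+O(\delta), \tag{5.2}$$

where $\mathbf 1\in\mathbb R^M$ is the vector of ones. Up to $O(\delta)$, we have $s_k^Ty_k=2\alpha_ka$, $y_k^TH_ky_k=4a$ and $v_k=(0,-\kappa\mathbf 1/\sqrt a)$. Therefore

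$$H_k^+-H_k=\begin{pmatrix}-u\,dd^T&(-1)^k\frac{\alpha_k\kappa}{2a}\,d\mathbf 1^T\\[1mm](-1)^k\frac{\alpha_k\kappa}{2a}\,\mathbf 1d^T&\frac{\alpha_k+2\phi_k}{aM}\,\mathbf 1\mathbf 1^T\end{pmatrix}+O(\delta).$$

Apply (2.4) and (4.1), and pass to the new units. With $\hat b_{i,k}=b_{i,k}\lambda_k/w_{i,k}$ and $X_{i,k}=\alpha_k\kappa d_i/(2a\Sigma_{ii})$, we obtain

$$\zeta_{k+1}=\zeta_k+\delta\Big(uY_{ee^T}(\zeta_k)+\frac{\zeta_k}{4M}\Big)+O(\delta^2), \tag{5.3}$$

$$\frac\delta{2M}\le\ln\frac{D_{j,k+1}}{D_{j,k}}\le\nu\delta, \tag{5.4}$$

$$\hat b_{i,k+1}=\rho_{i,k}\big(\hat b_{i,k}+(-1)^k\delta X_{i,k}+O(\delta^2)\big). \tag{5.5}$$

The factor $\rho_{i,k}$ is the ratio of successive values of $\lambda/w_i$. By (5.4), it equals $1-O(\delta)$ and is at most $\exp(-\delta/(8M))$.

Relation (5.3) implies (4.3). The leading terms in the changes of $D_j$ and $b_i$ do not depend on the constants in the induction hypothesis. Each step changes $\xi$ by $O(\ell)$, so its total change is $O(\delta)$. The induction thus closes for small $\delta$.

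The quantities $X_{i,k}$ are invariant under $\Gamma$ and change by $O(\delta)$ per step. By (5.5), the numbers $b'_k=\hat b_{i,k}+(-1)^k\delta X_{i,k}/2$ satisfy $b'_{k+1}=\rho_{i,k}b'_k+O(\delta^2)$. Consequently,

$$\hat b_{i,k}=O(\delta)\quad\text{for all }k. \tag{5.6}$$

*Step 4: the iterates.* By (5.2) and (5.6),

$$\tau_{j,k+1}-\tau_{j,k}=-w_{j,k}\big(\alpha_k\kappa+O(\delta)\big). \tag{5.7}$$

By (5.4), $w_{j,k}$ decreases geometrically. So $\tau_{j,k}$ decreases to a limit, which we translate to zero. Successive steps in (5.7) have ratio $1+O(\delta)$.

For $k\ge1$, relations (5.1) and (5.5) show that the local $z_i$ component of $g_k$ is $(-1)^k(e_i-\delta\kappa X_{i,k-1})+O(\delta^2)$. Hence

$$z_{i,k+1}-z_{i,k}=-(-1)^k\lambda_k\big(2r_{i,k}+\delta r'_{i,k}+O(\delta^2)\big),\qquad r_{i,k}=\tfrac12\alpha_kd_i,$$

where $r'_{i,k}$ is bounded and has first differences $O(\delta)$ for $k\ge1$.

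By (5.3), the first and second differences of $r_{i,k}$ are $O(\delta)$ and $O(\delta^2)$. This remains true between cycles, by invariance under $\Gamma$. Translate the limit of $z_{i,k}$ to zero. Summing the alternating series by parts twice, and using $\sum_{l\ge k}\lambda_l=O(\lambda_k/\delta)$, we get

$$z_{i,k}=(-1)^k\lambda_k\big(r_{i,k}+O(\delta)\big). \tag{5.8}$$

*Step 5: the function.* We seek

$$f=\tfrac12\xi^2+\sum_{i=1}^2\Big(\frac{|z_i|^q}q+P_i(z_i,\tau_i)\Big)+\sum_{j=1}^MU_j(\tau_j). \tag{5.9}$$

Near $\tau=\tau_{i,k}$, estimates are stated in the units $\lambda_k$ for $z$, $w_{i,k}$ for $\tau$ and $\lambda_k^q$ for values.

We interpolate sequences by blending adjacent chords with a smooth partition of unity. This gives smooth functions $r_i(t)$ with $r_i(t_k)=r_{i,k}$ and with bounded first and second derivatives. By (5.7), it also gives smooth functions $\vartheta_i(\tau)$ for $\tau>0$, with

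$$\vartheta_i(\tau_{i,k})=t_k,\qquad \vartheta_i'=O(\delta),\qquad \vartheta_i''=O(\delta^2).$$

Beyond $\tau_{i,0}$, let $\vartheta_i$ level off to a constant in $[-1,0]$. Extend $r_i$ and $e_i$ to that interval, keeping them close to one and keeping all these bounds. Define

$$P_i^0(z,\tau)=\lambda(t)^q\big(e_i(t)-r_i(t)^{q-1}\big)\,\chi\big(z/\lambda(t)\big),\qquad t=\vartheta_i(\tau).$$

By (5.6) and (5.8), the $z$ derivative of $|z|^q/q+P_i^0$ at the $k$th iterate differs from (5.1) by $O(\delta)$. We remove this residual by a local correction. In the current units, the correction is the residual times $z-z_{i,k}$ times a cutoff. The cutoff equals one near the iterate, and has width $\sqrt\delta$ in $z$ and a small fixed width in $\tau$. By (5.7), the supports are disjoint. The corrections change neither the values nor the $\tau$ derivatives at the iterates.

Let $P_i$ be the corrected function, with $P_i=0$ for $\tau\le0$. Since $e_i$ and $r_i$ are close to one, for small $\epsilon$ and $\delta$ we have

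$$|\partial_{zz}P_i|\le\tfrac16,\qquad \partial_{z\tau}P_i=O(\delta),\qquad \partial_{\tau\tau}P_i=O(\delta^{3/2}). \tag{5.10}$$

On the support of $P_i$, the second derivative of $|z|^q/q$ is at least $1/3$.

It remains to choose $U_j$. At $\tau_{j,k}$, its derivative must equal the prescribed $\partial_{\tau_j}f$, minus $\partial_\tau P_j$ when $j\le2$. By (5.1) and (5.4), the prescribed values decrease by at least $\kappa\nu\delta/2$ and at most $O(\delta)$ per step. The values of $\partial_\tau P_j$ at successive iterates differ by only $O(\delta^2)$. This follows from (5.8), the evenness of $P_j^0$ in $z$, and the bounds on $\vartheta_j$.

The required chord slopes of $U_j'$ therefore lie between two fixed positive multiples of $\delta$. As in Theorem 4.3, choose a smooth $U_j''$ on $(0,\infty)$ with these mean values and bounds of the same kind, constant beyond $\tau_{j,0}$. Put $U_j=|\tau|^3$ for $\tau\le0$, and integrate from zero.

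For small $\delta$, (5.10) shows that the Hessian of (5.9) is positive semidefinite wherever all $\tau_j\ne0$. In the original units,

$$U_j''=O(1/D_{j,k}),\qquad \nabla^2P_i=O(\lambda_k^{q-2}+1/D_{i,k}).$$

These quantities tend to zero as $\tau\downarrow0$, and so do $P_i$ and $\nabla P_i$. Hence $f$ is convex and $C^2$ on the whole space. It has the required pattern and the gradients (5.1). Its level sets are bounded because the $P_i$ are bounded.

*Step 6: the line search.* By (5.2) and $M\kappa^2=2$, in local units,

$$-g_k^Ts_k=\alpha_k(a+2)+O(\delta),\qquad g_{k+1}^Ts_k=\alpha_k(a-2)+O(\delta).$$

In each step, $\sum_jU_j$ decreases by $2\alpha_k+O(\delta)$. By (5.8) and evenness, the other terms of (5.9) change by $O(\delta)$. Therefore

$$\frac{f(x_k)-f(x_{k+1})}{|g_k^Ts_k|}=\frac2{a+2}+O(\delta),\qquad \frac{|g_{k+1}^Ts_k|}{|g_k^Ts_k|}=\frac{|a-2|}{a+2}+O(\delta).$$

The same ratios hold for the sum of the $N$ copies. For small $\epsilon$ and $\delta$, they give the strong Wolfe conditions. Finally, $x_k$ converges to a point where $\partial_\xi f=\xi\ge1/2$. □

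## 6 Conclusions and Discussions

A bounded choice of the Broyden parameter can give MCQN the global guarantee of dense BFGS only on block diagonal patterns. There, condition (3.1) is sufficient and admits parameters larger than one. Without such a restriction, parameters beyond BFGS can fail on a quadratic. On all other patterns, the obstruction appears at first order in the secant error, whereas a bounded parameter acts only at second order. A general guarantee for tridiagonal problems must therefore come from another change to the method or from stronger hypotheses.

Three cases are not decided here.

1. Our examples for general rules are either uniformly convex or $C^2$. For functions with both properties, we have excluded a uniform iteration bound, but not eventual convergence under some rule.
2. Sections 4 and 5 do not cover unbounded rules, such as way (III) of [6], or rules that use function values.
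3. Theorem 5.1 allows any prescribed accuracy in the line search, but its searches are not exact.
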